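\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\elltwo}[1]{\|#1\|_2}
\newcommand{\opnorm}[1]{\|#1\|_\infty}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{{\bf The cost of a quantum Johnson-Lindenstrauss transform
on a lattice}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum Johnson-Lindenstrauss transform of Sen~\cite{Sen} applies a
random circuit to $n$ qubits and measures most of them. For each input
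and each outcome, the rescaled projection has squared length
$1\pm\epsilon$ except with probability $2^{-t}$. Sen obtains it from
unitary designs of order $\Theta(t)$, which need $nt$ gates up to a
logarithmic factor. We determine its cost on a grid of fixed dimension
$r$. Fix $\epsilon\le1/2$, let
$\log^2(n/\epsilon)\le t\le n^{1+1/r-\Omega(1)}$, and require that at
least half the qubits be measured. Over a specific finite gate set, the
optimal number of nearest neighbour gates is
\[
\Theta\big(n\,t^{1/(r+1)}\big).
\]
The lower bound holds for every finite gate set, even with ancillas,
intermediate measurements and free classical communication. For
arbitrary two-qubit gates it loses a factor $(\log t)^{1/(r+1)}$. The
matching circuit is unitary, uses no ancillas and has target dimension
$O(\epsilon^{-2}t)$. Its depth is optimal among such circuits up to a
polylogarithmic factor.

We deduce that embedding a worst case set of $2^n$ states by such a
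circuit takes $\Theta(n^{3/2})$ gates on a line and $\Theta(n^{4/3})$
gates in the plane, even if the circuit is designed for the set. We also
give a short application to rare fluctuations of a local observable.
\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss lemma~\cite{JL} rests on one estimate. A random
projection from dimension $d_1$ to dimension $d_2=O(\epsilon^{-2}t)$,
suitably rescaled, preserves the squared length of a fixed vector to
within $1\pm\epsilon$ except with probability $2^{-t}$. With $t$ of order
$\log N$, it preserves the geometry of $N$ vectors.

Sen~\cite{Sen} gave a version for vectors that are states of
$n=\log d_1$ qubits. One applies a random unitary and measures all but
$\log d_2$ qubits. The outcome names a {\em block} of $d_2$ coordinates,
and the estimate should hold for each block. Sen proved that an
approximate unitary design of order $\Theta(t)$ suffices, so the transform
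has polynomial size circuits. Designs have become much cheaper since
then, but this route has a limit. A design of order $t\le 2^{n/2}$ needs
$\Omega(nt/\log(nt))$ gates whatever the connectivity~\cite{BHH}. Sen's
main theorem treats all blocks at once and takes $t=\Omega(n)$, so the
limit there is nearly $n^2$ gates.

In this paper we ask how cheap the transform itself can be when the
qubits lie on a grid of fixed dimension $r$ and gates act on neighbours.
Fix $\epsilon\le1/2$, and suppose that $d_2\le\sqrt{d_1}$ and
$\log^2(n/\epsilon)\le t\le n^{1+1/r-\Omega(1)}$. We show that
$\Omega(nt^{1/(r+1)})$ gates from any finite gate set are necessary, and
that $O(nt^{1/(r+1)})$ gates from one particular finite set suffice
(Theorem~\ref{thm:main}). Thus linear size is impossible, while designs
are wasteful by a factor of nearly $t^{r/(r+1)}$. For unitary circuits
without ancillas, the optimal depth is $t^{1/(r+1)}$ up to logarithmic
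factors. When $t=\Theta(n)$ this is polynomially smaller than the diameter
of the grid.

The exponent has a simple origin. Suppose there are $g$ gates per qubit.
A typical cube of side a large multiple of $g$ holds many more qubits than
there are gates crossing its boundary. So, once the block is fixed, the
circuit annihilates at least half of the Hilbert space of the cube. The
annihilated subspace is determined by the $O(g^{r+1})$ gates and outcomes
in the cube. An adversary who guesses these can name a bad input, and
hence $t=O(g^{r+1})$.

To match this, the failure probability must be exponentially small in the
whole space-time volume of a cube. Random brickwork circuits, which are
the usual source of designs, are far from this
(Section~\ref{sec:application}). We apply independent random phases to
small patches, and then measure through an error correcting code so that
the small moments of the patches multiply. Bell measurements between
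neighbouring cubes allow all cubes to work in parallel.

Some gaps remain. The depth, and the size over arbitrary two-qubit gates,
are determined only up to logarithmic factors. Also, if $N$ states are to
be embedded in {\em all} blocks simultaneously, our upper bound uses
$t=\Theta(n+\log N)$ and our lower bound uses $t=\log N$. These agree for
$N\ge d_1^{\Omega(1)}$. For smaller $N$, with $\log N$ in the range above,
our bounds match only for embedding in {\em most} blocks
(Theorem~\ref{thm:sets}).

\paragraph{Related work:}
Sen's proof uses the large deviation method of Low~\cite{Low}. The best
earlier bounds that we know come from inserting later
designs~\cite{CHHLMT,SHH} into his theorem. Designs of order $t$ have
depth $\widetilde O(t)(\log n)^{1/r}$ on a grid~\cite{DCM}, and depth
$O(t+\log n)$ on a line for $t$ up to a small multiple of
$n$~\cite{Liu}. With arbitrary gates and connectivity, their optimal size
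for $t=n^{\Theta(1)}$ is $\Theta(nt/\log n)$~\cite{LHLLL}. Kumaran et
al.~\cite{KSOK} study projections by $2$-designs. The limitations proved
by Harrow, Montanaro and Short~\cite{HMS} concern dimension reduction by
channels, and do not bound circuit size. We know of no earlier superlinear
lower bound for the transform with $t=O(n)$.

We use several known ideas. Reducing the dimension in stages, with lower
moments in higher dimensions, is due to Kane, Meka and Nelson~\cite{KMN}.
Composing sketches across tensor factors appears in~\cite{AKK}, and random
phases followed by a Hadamard transform in~\cite{AC}. Lemma~\ref{lem:quad}
is close to the analysis of two-qubit diagonal gates by Nakata et
al.~\cite{NHKW}, and uses isotropic subgroups in the manner of~\cite{GNW}.
Lemma~\ref{lem:bias} builds a small bias distribution~\cite{NN} by the
isolation method~\cite{VV}. Spreading Pauli operators to obtain decoupling
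follows~\cite{BF}. We parallelise by teleportation as in~\cite{TD} and by
fan-out as in~\cite{MN}. The passage from a hard distribution to a hard
set follows Larsen and Nelson~\cite{LN}.

\section{Preliminaries}
\label{sec:preliminaries}
We write $\elltwo{\cdot}$ for the Euclidean and Frobenius norms and
$\opnorm{\cdot}$ for the operator norm. Logarithms have base two. A Pauli
string $P$ is a tensor product of the matrices $I,X,Y,Z$, and its weight
$|P|$ is the number of factors other than $I$. Implied constants may
depend on $r$ and on the gate set.

\subsection{Transforms on a lattice}
A gate acts on one site of $\Z^r$ or on two neighbouring sites. The gate
set $\G$ is either finite or consists of all one- and two-qubit unitaries.
Our construction uses
\[
\G_0:=\{H,\ \mathrm{CNOT},\ \mathrm{diag}(1,e^{i\pi/64})\}.
\]
Put $\zeta:=e^{2\pi i/64}$. The swap, the Toffoli gate and the controlled
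phase $\ket{x,y}\mapsto\zeta^{xy}\ket{x,y}$ have exact circuits of
constant size over $\G_0$.

An {\em ordinary circuit} is a unitary circuit $U$ without ancillas on the
grid $[L]^r$, with $n=L^r$ qubits, of which $\kappa$ are designated as
outputs. Put $d_1:=2^n$ and $d_2:=2^\kappa$. A block name $j$ is a value of
the other $n-\kappa$ qubits, and
\[
A_j:=\sqrt{d_1/d_2}\,(\bra{j}\otimes I)\,U .
\]

\begin{definition}[{\bf Quantum Johnson-Lindenstrauss transform}]
An $(\epsilon,t)$-transform is a random ordinary circuit with fixed output
sites such that, for every unit vector $v$ and every block name $j$,
\[
\Pr\big[\elltwo{A_jv}^2\notin1\pm\epsilon\big]\le2^{-t}.
\]
Its size and depth are the maxima over the circuits that may be drawn.
\end{definition}
Up to constants in $\epsilon$ and $t$, this is the property proved in
\cite[Proposition~1]{Sen}. Our lower bound applies to a larger class of
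circuits.

\begin{definition}[{\bf Adaptive circuit}]
An adaptive circuit has $n$ input qubits at arbitrary sites of $\Z^r$ and
any finite number of ancillas in state $\ket0$ at other sites. Each step
is a gate or a computational basis measurement of one qubit, and may
depend on all earlier outcomes. At the end, all but $\kappa$ designated
output qubits are measured for free. The size is the largest number of
steps in a run.

For a transcript $j$ of all outcomes, let
$K_j:\C^{d_1}\to\C^{d_2}$ be the Kraus operator. Put
$\mu(j):=\elltwo{K_j}^2/d_1$ and, if $\mu(j)>0$, put
$A_j:=K_j/\sqrt{\mu(j)}$.
\end{definition}
For an ordinary circuit, $\mu$ is uniform and the two definitions of $A_j$
agree.

\subsection{Routing and codes}
\begin{fact}[\cite{ACG}]
\label{fact:routing}
In a box in $\Z^r$ with sides $O(\ell)$, every permutation of the sites
can be realised by $O(\ell)$ layers of nearest neighbour swaps.
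\end{fact}
Every box has a Hamiltonian path, which we call its {\em snake}. A layer of
$p$ disjoint long range two-qubit gates in the box therefore costs depth
$O(\ell)$ and size $O(p\ell)$. We route the pairs to adjacent places on the
snake, omit the swaps that involve none of the $2p$ qubits, apply the gates
and undo the routing.

\begin{fact}[\cite{Spielman}]
\label{fact:code}
For every $a$ there is an explicit linear map on $\F_2^a$ which sends each
nonzero vector to a vector of weight $\Omega(a)$, and which is computed by
$O(a)$ two-input XOR gates in depth $O(\log 2a)$.
\end{fact}

\begin{fact}[\cite{Delsarte}]
\label{fact:delsarte}
A subset of $\{0,1\}^k$ with at most $p$ distinct nonzero Hamming distances
has at most $\sum_{i\le p}\binom ki$ elements. In particular, if all its
distances are multiples of $64$, it has at most
$(64e)^{k/64}\le2^{k/8}$ elements.
\end{fact}

\section{An optimal quantum Johnson-Lindenstrauss transform on a lattice}
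\label{sec:main}
Define
\[
s_\G(n,t):=n\lambda^{1/(r+1)}+\frac{t}{\log t},
\qquad
\lambda:=\begin{cases}
t&\text{if $\G$ is finite},\\
t/\log t&\text{otherwise}.
\end{cases}
\]
Our theorems follow from two propositions, which are proved in
Sections~\ref{sec:lower} and~\ref{sec:upper}. The first gives one
distribution of inputs that is hard for all small circuits.

\begin{proposition}
\label{prop:lower}
There are $c\in(0,1)$ and $t_0>8$, depending only on $r$ and $\G$, with the
following property. For every $t\ge t_0$ and every placement of $n$ inputs
in $\Z^r$, there is a distribution $\nu$ on unit vectors such that every
adaptive circuit over $\G$ with these inputs, with $\kappa\le n/2$ and with
size at most $c\,s_\G(n,t)$ satisfies
\[
\Pr_{j\sim\mu}\Big[\ \Pr_{v\sim\nu}\big[\elltwo{A_jv}^2>8/5\big]
\ge2^{-t/2}\ \Big]\ge\frac1{16}.
\]
\end{proposition}

\begin{proposition}
\label{prop:upper}
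There is a constant $C_0\ge 8$ with the following property. Let
$0<\epsilon\le1/2$, let $t\ge\log^2(n/\epsilon)$ be an integer, and let
$d_2$ be the least power of two that is at least $C_0\epsilon^{-2}t$.
Suppose $n\ge C_0\log d_2$. Then there is an explicit
$(\epsilon,t)$-transform over $\G_0$ with block dimension $d_2$,
\[
\text{size }\ O\big(nt^{1/(r+1)}+t\log^6d_2\big)
\qquad\text{and depth }\
O\big((t^{1/(r+1)}+t/n)\log^6d_2\big).
\]
\end{proposition}

\begin{theorem}
\label{thm:main}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] For $t\ge t_0$, every $(\epsilon,t)$-transform over $\G$ with
$d_2\le\sqrt{d_1}$ has size $\Omega(s_\G(n,t))$ and depth
$\Omega(s_\G(n,t)/n)$. The size bound also holds for every random adaptive
circuit with fixed input sites and $d_2\le\sqrt{d_1}$ such that
$\Pr[\elltwo{A_jv}^2>3/2]\le2^{-t}$ for all unit $v$. Here the probability
is over the circuit and $j\sim\mu$.
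\item[(b)] Fix $\epsilon$ and $\alpha>0$, let $n$ be large, and let $t$ be an
integer with $\log^2(n/\epsilon)\le t\le n^{1+1/r-\alpha}$. The least size
of an $(\epsilon,t)$-transform over $\G_0$ with $d_2\le\sqrt{d_1}$ is
$\Theta(nt^{1/(r+1)})$. This order is attained with
$d_2=O(\epsilon^{-2}t)$ and depth $O(t^{1/(r+1)}\log^6t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose the size is at most $c\,s_\G(n,t)$. By
Proposition~\ref{prop:lower}, $\elltwo{A_jv}^2>8/5$ with probability at
least $2^{-t/2}/16>2^{-t}$ over the circuit, $j\sim\mu$ and $v\sim\nu$.
The same then holds for some fixed $v$ and, for ordinary circuits, for some
fixed $j$. This proves the size bounds in (a). The depth bound follows
because a layer of an ordinary circuit has at most $n$ gates. Part (b)
follows from (a) and Proposition~\ref{prop:upper}, since
$t\log^6t=O(nt^{1/(r+1)})$ in the stated range.
\end{proof}

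We next consider finite sets of states, as in \cite[Theorem~1]{Sen}. In
part (a) below, the circuit may depend on the set.

\begin{theorem}
\label{thm:sets}
\begin{enumerate}
\item[(a)] Let $n$ be large and $N\ge n^6$. There are unit vectors
$v_1,\dots,v_N$ with the following property. If an ordinary circuit over
$\G$ with $d_2\le\sqrt{d_1}$ has $\max_i\elltwo{A_jv_i}^2\le3/2$ for more
than $15/16$ of the block names $j$, then its size is
$\Omega(s_\G(n,\log N))$.
\item[(b)] Let $v_1,\dots,v_N$ be unit vectors, let $0<\delta<1$, and take
the transform of Proposition~\ref{prop:upper} with
$t\ge\log(2N^2d_1/\delta)$. With probability at least $1-\delta$, every
block name $j$ satisfies
\[
\elltwo{A_jv_i}^2\in1\pm\epsilon,
\qquad
\left|\frac{\langle A_jv_i,A_jv_{i'}\rangle}
{\elltwo{A_jv_i}\elltwo{A_jv_{i'}}}-\langle v_i,v_{i'}\rangle\right|
\le3\epsilon
\qquad\forall i,i'\in[N].
\]
If instead $t\ge\log(2N^2/\delta^2)$, then with probability at least
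$1-\delta$ this holds for all but a $\delta$ fraction of the block names.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Proposition~\ref{prop:lower} with $t:=\log N$, and put
$s:=c\,s_\G(n,t)\le2nt$. Let $\mathcal A$ consist of those matrices $A_j$
of ordinary circuits with size at most $s$ and $\kappa\le n/2$ for which
$\Pr_\nu[\elltwo{A_jv}^2>8/5]\ge N^{-1/2}$. Classify them by the output
sites, the block name, the positions of the gates, and the gates rounded to
precision $1/(200s\sqrt{d_1})$. There are $2^{O(n^2t^2)}$ classes, each of
diameter at most $1/100$ in operator norm. Choose one member of each class.

Draw $v_1,\dots,v_N$ independently from $\nu$. A chosen matrix $A$ has
$\max_i\elltwo{Av_i}^2\le8/5$ with probability at most $e^{-\sqrt N}$. Since
$\sqrt N\ge n^2N^{1/6}$, a union bound gives a draw for which this happens
to no chosen matrix. Then every $A\in\mathcal A$ has
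$\max_i\elltwo{Av_i}>\sqrt{8/5}-1/100>\sqrt{3/2}$. For every circuit of size
at most $s$, at least $1/16$ of the matrices $A_j$ lie in $\mathcal A$.

(b) Consider the vectors $v_i$ and $v_i+zv_{i'}$ with $i<i'$ and $z^4=1$.
There are at most $2N^2$ of them. If $A_j$ preserves all their squared
lengths to within a factor $1\pm\epsilon$, then by polarisation it changes
each inner product by at most $2\epsilon$. Normalising the images changes it
by at most a further $\epsilon$. So each $j$ fails with probability at most
$2N^22^{-t}$. The first claim follows by a union bound and the second by
Markov's inequality.
\end{proof}

For $N=d_1$ and constant $\epsilon,\delta$, the two parts give the bound
$\Theta(n^{1+1/(r+1)})$ over $\G_0$. This is $\Theta(n^{3/2})$ on a line and
$\Theta(n^{4/3})$ in the plane.

\section{An application to rare fluctuations}
\label{sec:application}
Designs are used in~\cite{Low,CHR} to bound the probability that a small
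subsystem is far from equilibrium. We can find the best possible rate in
the simplest case. Let $U$ be a random unitary circuit of depth $T$ on
$\Z^r$, let $Z_0$ be the Pauli $Z$ at the origin, and put
$z(v):=\bra vU^\dagger Z_0U\ket v$.

For a brickwork of Haar random gates, with probability $2^{-O(T\log T)}$
every gate at the origin is within $1/(10T)$ of the identity. In that event
$z(v)\ge4/5$ for the all zero state. Other circuits do much better.

\begin{theorem}
Let $T$ be large. There is a random circuit of depth at most $T$ over $\G_0$
such that $\Pr[|z(v)|>2^{-\Omega(T^r)}]\le2^{-\Omega(T^{r+1})}$ for every
state $v$. Conversely, for every random circuit of depth at most $T$ over a
finite gate set, some state $v$ has $\Pr[z(v)=1]\ge2^{-O(T^{r+1})}$.
\end{theorem}
\begin{proof}
Take a cube of side $\ell=\Theta(T)$ with a corner at the origin. Apply
independent copies of the phases of Lemma~\ref{lem:quad} below to its rows,
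and then the gate $F$ of Section~\ref{subsec:phases} to every site. Compute
the parity of the cube into the origin by sweeping along each axis. The
depth is $O(\ell)$. For $k:=2\lfloor\ell/768\rfloor$, Lemma~\ref{lem:quad}
with $P=Z^{\otimes\ell}$ and the independence of the rows give
\[
\E[z(v)^k]\le\opnorm{\E[(U^\dagger Z_0U)^{\otimes k}]}\le2^{-k\ell^r/16}.
\]
Hence $\Pr[|z(v)|>2^{-\ell^r/32}]\le2^{-k\ell^r/32}$.

Conversely, $U^\dagger Z_0U$ depends only on the light cone of the origin,
so it takes $2^{O(T^{r+1})}$ values. Let $v$ be a $+1$ eigenvector of the
most likely one.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}
\label{sec:lower}
Put
\[
s:=c\,s_\G(n,t),\qquad g:=\lceil s/n\rceil,\qquad \ell:=32g,\qquad
h:=16g\min\{n,\ell^r\}.
\]
Consider an adaptive circuit of size at most $s$ with $\kappa\le n/2$.

\paragraph{A cube with a small boundary.}
Tile $\Z^r$ by cubes of side $\ell$ with a uniformly random shift. Let $R$
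be the cube containing a uniformly random input qubit. Let $n_R\ge1$ and
$\kappa_R$ be its numbers of inputs and outputs. For a fixed transcript $j$,
let $s_R$ be the number of steps touching $R$, and $b_R$ the number of gates
crossing its boundary.

Given the tiling, a cube is chosen with probability $n_R/n$. Each step
touches at most two cubes, and each lattice edge is cut with probability
$1/\ell$. Therefore
\[
\E_R\left[\frac{\kappa_R+2b_R+s_R/(16g)}{n_R}\right]
\le\frac1n\left(\frac n2+\frac{4s}{\ell}+\frac{2s}{16g}\right)\le\frac34 .
\]
With probability at least $1/4$ the ratio is less than one, and then
\begin{equation}
\label{eq:thin}
\kappa_R+2b_R\le n_R-1,\qquad s_R\le h.
\end{equation}

\paragraph{Rounding the gates.}
If $\G$ is finite, put $K'_j:=K_j$. Otherwise fix a net of $h^{O(1)}$ gates
with precision $1/(10h)$ in operator norm. View the circuit as a decision
tree. On each path, replace the first $h$ gates lying wholly inside $R$ by
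their nearest net points. Let $K'_j$ be the resulting Kraus operators.

Replacing the $i$th such gate on all paths at once changes the isometry
$v\mapsto\bigoplus_jK_jv$ by at most $1/(10h)$ in operator norm, because
different branches occupy orthogonal subspaces. Summing over $i\le h$ gives
$\sum_j\elltwo{K_j-K'_j}^2\le d_1/100$. So for each $R$, with probability at
least $9/10$ over $j\sim\mu$,
\begin{equation}
\label{eq:close}
\elltwo{K_j-K'_j}^2\le\elltwo{K_j}^2/10 .
\end{equation}
Call $(R,j)$ {\em good} if \eqref{eq:thin} and \eqref{eq:close} hold. A pair
is good with probability at least $1/4-1/10>1/8$. Hence
\begin{equation}
\label{eq:good}
\Pr_{j\sim\mu}\Big[\Pr_R[(R,j)\text{ is good}]\ge1/16\Big]\ge1/16 .
\end{equation}

\paragraph{The record of a cube.}
Suppose \eqref{eq:thin} holds. Call a site of $R$ {\em used} if it holds an
input or is touched by a step. The {\em record} of $(R,j)$ names the used
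sites and lists, for each of them, its steps in time order. An entry of a
list is one of the following:
\begin{itemize}
\item a measurement, with its outcome;
\item a (rounded) gate inside $R$, with the direction of its other site if it
has one;
\item a mark saying only that a gate crosses the boundary here.
\end{itemize}
Each list ends with the final outcome at that site, or with the word
``output''.

The lists have at most $5h$ entries in total. There are at most $3h$ used
sites, and they can be named with $O(\min\{\ell^r,h\log\ell\})$ bits. Let
$M_R$ be the number of records that arise, over all circuits with the given
input sites and all transcripts satisfying \eqref{eq:thin}. Since
$\ell\le2h$,
\begin{equation}
\label{eq:records}
\log M_R=O(h\log h),\qquad\text{and}\qquad
\log M_R=O(h+\ell^r)=O(g^{r+1})\ \text{ if $\G$ is finite}.
\end{equation}

Expand each crossing gate in the four Pauli matrices on its site in $R$.
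This gives
\[
K'_j=\sum_{\beta\in\{I,X,Y,Z\}^{b_R}}B_\beta\otimes B'_\beta ,
\]
where $B_\beta$ maps the inputs in $R$ to the used outputs in $R$, and
$B'_\beta$ acts on the other inputs. The record fixes the order of any two
steps that share a site of $R$, so it determines all the $B_\beta$. Their
row spaces span a space of dimension at most
$4^{b_R}2^{\kappa_R}\le2^{n_R-1}$. For each record, fix a space of dimension
exactly $2^{n_R-1}$ containing this span. Let $\Pi$ be the projector onto
that space, tensored with the identity on the other inputs. Then $\Pi$ has
rank $d_1/2$, depends only on $R$ and the record, and satisfies
$K'_j(I-\Pi)=0$.

\paragraph{The hard distribution.}
To sample from $\nu$, choose $R$ as above, choose one of its $M_R$ records
uniformly, and choose a Haar random unit vector in the range of the
corresponding $\Pi$. This does not depend on the circuit.

Suppose $(R,j)$ is good and the chosen record is the record of $(R,j)$. By
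\eqref{eq:close},
\[
\elltwo{K_j(I-\Pi)}^2=\elltwo{(K_j-K'_j)(I-\Pi)}^2\le\elltwo{K_j}^2/10 .
\]
As $\elltwo{A_j}^2=d_1$, the positive semidefinite matrix
$W:=\Pi A_j^\dagger A_j\Pi$ has trace at least $9d_1/10$. Put $d:=d_1/2$ and
$\xi:=\elltwo{A_jv}^2$. Then
\[
\E[\xi]=\frac{\Tr W}{d}\ge\frac95,\qquad
\E[\xi^2]=\frac{(\Tr W)^2+\Tr W^2}{d(d+1)}\le2(\E[\xi])^2 .
\]
The Paley-Zygmund inequality gives $\Pr[\xi>8/5]\ge(1/9)^2/2=1/162$. So for
each $j$ in the event of \eqref{eq:good},
\begin{equation}
\label{eq:hit}
\Pr_{v\sim\nu}\big[\elltwo{A_jv}^2>8/5\big]
\ge\frac1{16\cdot162\cdot\max_RM_R}.
\end{equation}

It remains to choose the constants. If $t_0$ is large in terms of $c$, then
$s\ge n$, and so
\[
g\le4c\max\{\lambda^{1/(r+1)},\ t/(n\log t)\}.
\]
If the second term is the larger, then $h\le16gn=O(ct/\log t)$. If the first
is the larger, then $h=O(g^{r+1})=O(c\lambda)$. In both cases
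\eqref{eq:records} gives $\log M_R=O(ct)$ for all small $c$, with an implied
constant independent of $c$. Choose $c$ so that $\log M_R\le t/4$. For large
$t_0$, the right hand side of \eqref{eq:hit} is at least $2^{-t/2}$. \qed

\section{Proof of Proposition~\ref{prop:upper}}
\label{sec:upper}
We first build a random unitary, called a scrambler, after which a constant
fraction of the qubits can be measured with very little distortion. We then
assemble scramblers on the grid.

\subsection{A code and two kinds of random phases}
\label{subsec:phases}
\begin{lemma}
\label{lem:code}
There is an absolute constant $0<\gamma\le1/40$ such that for every
$u\ge1/\gamma$ there is a circuit $V$ on $u$ qubits with the following
properties. It has $O(u)$ Hadamard and long range CNOT gates in
$O(\log^2u)$ layers. For every Pauli string $P\ne I$ on the first
$\lfloor\gamma u\rfloor$ qubits, $VPV^\dagger$ is, up to sign, a Pauli string
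of weight at least $40\gamma u$.
\end{lemma}
\begin{proof}
Take the circuit of Fact~\ref{fact:code} on $a$ bits and bound its fan-out by
inserting copying trees. The size remains $O(a)$ and the depth becomes
$O(\log^22a)$. Give each gate its own qubit, and add its arguments into that
qubit by CNOTs. This maps $\ket{x,0}$ to $\ket{x,\Gamma x}$, where $\Gamma$
is linear and $\Gamma x$ has weight $\Omega(a)$ for $x\ne0$. The first
register is used only as a control.

Let $V$ apply this circuit to the first and a second register, then
Hadamards to the first register, and then this circuit to the first and a
third register. Up to a phase,
\[
V(X^xZ^z\otimes I\otimes I)V^\dagger
=Z^xX^z\otimes X^{\Gamma x}\otimes X^{\Gamma z}.
\]
This has weight $\Omega(a)$ unless $x=z=0$. Choose $a=\Theta(u)$ so that the
three registers fit, and then take $\gamma$ small enough.
\end{proof}

Fix a one-qubit circuit $F$ over $\G_0$ such that all entries of
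$F^\dagger XF$, $F^\dagger YF$ and $F^\dagger ZF$ have modulus at most
$2^{-1/4}$. To see that it exists, note that a unitary with
$FZF^\dagger=(X+Y+Z)/\sqrt3$ gives entries of modulus at most
$\sqrt{2/3}<2^{-1/4}$, and that circuits over $\G_0$ are dense up to phase.
For a Pauli string $P$ on $m$ qubits, put
$Q_P:=(F^\dagger)^{\otimes m}PF^{\otimes m}$. For a random diagonal unitary
$D=\mathrm{diag}(\omega_x)$, put
\[
M_k(P):=\E\big[(D^\dagger Q_PD)^{\otimes k}\big].
\]
Call $D$ {\em $k$-dephasing} if
$\opnorm{M_k(P)}\le2^{k(\gamma m-|P|/8)}$ for every $P$.

The rows and columns of $M_k(P)$ are indexed by tuples
$\mathbf x=(x^1,\dots,x^k)$ and $\mathbf y=(y^1,\dots,y^k)$ of $m$-bit
strings, and
\begin{equation}
\label{eq:entry}
M_k(P)_{\mathbf x,\mathbf y}
=\prod_{l=1}^k(Q_P)_{x^l,y^l}\cdot
\E\Big[\prod_{l=1}^k\overline{\omega_{x^l}}\,\omega_{y^l}\Big].
\end{equation}
The first factor has modulus at most $2^{-k|P|/4}$. It vanishes unless each
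$y^l$ agrees with $x^l$ outside the support of $P$. Since $M_k(P)$ is
Hermitian, its norm is at most its largest absolute row sum.

\begin{lemma}[{\bf Quadratic phases}]
\label{lem:quad}
Let $\omega_x:=\prod_{1\le a\le a'\le m}\zeta^{\theta_{aa'}x_ax_{a'}}$, with
the $\theta_{aa'}$ independent and uniform in $\Z_{64}$. Then
$\opnorm{M_k(P)}\le2^{24k^2-k|P|/8}$. In particular, $D$ is $k$-dephasing if
$m\ge24k/\gamma$. It has depth $O(m)$ on a path over $\G_0$.
\end{lemma}
\begin{proof}
Write $\mathbf x_a:=(x^1_a,\dots,x^k_a)\in\{0,1\}^k$, and define
$\mathbf y_a$ likewise. The expectation in \eqref{eq:entry} vanishes unless
$\mathbf x_a\cdot\mathbf x_{a'}\equiv\mathbf y_a\cdot\mathbf y_{a'}\pmod{64}$
for all $a,a'$. In that case the vectors $(\mathbf x_a,\mathbf y_a)$ generate
a subgroup $\Lambda$ of $\Z_{64}^{2k}$ on which the bilinear form
$((p,q),(p',q'))\mapsto p\cdot p'-q\cdot q'$ vanishes. Every subgroup of
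$\Z_{64}^{2k}$ is generated by $2k$ elements, so there are at most
$64^{4k^2}=2^{24k^2}$ choices of $\Lambda$.

Fix $\mathbf x$ and such a $\Lambda$. Suppose $q,q'\in\{0,1\}^k$ and both
$(\mathbf x_a,q)$ and $(\mathbf x_a,q')$ lie in $\Lambda$. Then
$(0,q-q')\in\Lambda$, so the Hamming distance $(q-q')\cdot(q-q')$ is a
multiple of $64$. By Fact~\ref{fact:delsarte}, there are at most $2^{k/8}$
choices of $\mathbf y_a$ for each $a$ in the support of $P$. For other $a$ we
need $\mathbf y_a=\mathbf x_a$. The row sum is thus at most
$2^{24k^2}2^{k|P|/8}2^{-k|P|/4}$.

To implement $D$, reverse the path by $m$ rounds of odd-even swaps. Every
pair of qubits meets once, and we apply its controlled phase then. Finally
apply the one-qubit phases and undo the reversal.
\end{proof}

Quadratic phases need $m=\Omega(k)$. When few qubits remain we need much
larger $k$, and we use a second family. An {\em elementary phase} on $m$
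qubits is drawn as follows. Choose independently and uniformly an invertible
affine map $x\mapsto x'$ of $\F_2^m$, an integer $1\le h\le m/2$ and an
element $\theta\in\Z_{64}$. Multiply $\ket x$ by $\zeta^{\theta e(x)}$, where
\[
e(x):=x'_1\cdots x'_h\,(1-2x'_{h+1})\in\{0,\pm1\}.
\]
The distribution is unchanged if $x$ is translated by a fixed vector.

\begin{lemma}[{\bf Small bias phases}]
\label{lem:bias}
Let $\gamma m\ge\log(4k)$, and let $D$ be a product of at least $5m^2k$
independent elementary phases. For every nonzero $c:\F_2^m\to\Z_{64}$
supported on at most $2k$ points,
\begin{equation}
\label{eq:bias}
\Big|\E\Big[\prod_x\omega_x^{c(x)}\Big]\Big|\le4^{-mk}.
\end{equation}
Moreover, $D$ is $k$-dephasing. Each elementary phase has size $O(m^3)$ on a
path over $\G_0$.
\end{lemma}
\begin{proof}
Let $S$ be the support of $c$. With probability at least $2/m$ we draw
$h=\lceil\log(2|S|)\rceil$, and then $\rho:=|S|2^{-h}\in(1/4,1/2]$. A given
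point has $e(x)\ne0$ with probability $2^{-h}$, and two given points both do
with probability at most $2^{-2h}$. So exactly one point of $S$ has
$e(x)\ne0$ with probability at least $\rho(1-\rho)\ge3/16$. In that event
$\sum_xc(x)e(x)\ne0$ in $\Z_{64}$, and the average over $\theta$ vanishes.
The left side of \eqref{eq:bias} is therefore at most
$(1-1/(3m))^{5m^2k}\le4^{-mk}$.

Now fix a row $\mathbf x$ of $M_k(P)$. For a column $\mathbf y$, let $c(z)$ be
the multiplicity of $z$ in $\mathbf y$ minus its multiplicity in
$\mathbf x$, modulo $64$. By \eqref{eq:bias}, the columns with $c\ne0$
contribute at most $2^{-k|P|/4}$ in total. Suppose $c=0$. Each $y^l$ either
equals some $x^{l'}$, or equals an earlier $y^{l'}$, or is new. This gives at
most $(2k)^k$ patterns. A new string occurs at least $64$ times in
$\mathbf y$, so there are at most $k/64$ new strings. In a nonzero entry,
each of them has at most $2^{|P|}$ possible values. The row sum is at most
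\[
\big(1+(2k)^k2^{k|P|/64}\big)2^{-k|P|/4}\le(4k)^k2^{-k|P|/8}
\le2^{k(\gamma m-|P|/8)}.
\]

To implement an elementary phase, compute $x'$ in place with $O(m^2)$ CNOT
and NOT gates. Flip bit $h+1$ controlled on the first $h$ bits, apply
$\mathrm{diag}(1,\zeta^\theta)$ to it, repeat the controlled flip, and apply
$\mathrm{diag}(1,\zeta^{-\theta})$. Then undo the affine map. As $h\le m/2$,
a controlled flip takes $O(m)$ Toffoli gates on these $m$
qubits~\cite[Lemma~7.2]{Barenco}. On a path, each gate costs $O(m)$ swaps.
\end{proof}

\subsection{Scramblers}
For $u\ge1/\gamma$ put $k(u):=2\lceil t/(\gamma u)\rceil\le2t$. Divide $u$
qubits into patches, and let $D_1,D_2,\dots$ be independent
$k(u)$-dephasing unitaries on the patches. We call
\[
S:=V^\dagger F^{\otimes u}\,(D_1\otimes D_2\otimes\cdots)
\]
a {\em scrambler}, and its first $\lfloor\gamma u\rfloor$ qubits the
{\em leading} qubits.

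\begin{lemma}
\label{lem:scrambler}
Let $\phi$ be a fixed unit vector on the $u$ qubits and an environment. Let
$\Pi$ be a fixed projector of one of two kinds:
\begin{enumerate}
\item[(i)] it fixes the values of $a$ leading qubits;
\item[(ii)] it fixes a Bell state on each of $a/2$ disjoint pairs, each made
of a leading qubit and a qubit of the environment.
\end{enumerate}
Then $2^a\elltwo{\Pi S\phi}^2\in1\pm2^{-\gamma u}$ except with probability
$2^{-2t}$. One such exceptional event covers all projectors of kind (i).
\end{lemma}
\begin{proof}
In both cases $2^a\Pi=I+\sum_P\pm P\otimes B_P$, where $P$ ranges over some
of the nonidentity Pauli strings on the leading qubits. In case (i) we have
$B_P=I$. In case (ii), $B_P$ is the string $P$ placed on the partner qubits.
Put $\xi_P:=\bra\phi S^\dagger PS\otimes B_P\ket\phi$ and $k:=k(u)$, which is
even.

By Lemma~\ref{lem:code}, $VPV^\dagger=\pm\bigotimes_iP_i$, with $P_i$ on patch
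$i$ and $\sum_i|P_i|\ge40\gamma u$. The patches are independent, so
\[
\E[\xi_P^k]\le\opnorm{\E[(S^\dagger PS)^{\otimes k}]}
=\prod_i\opnorm{M_k(P_i)}\le2^{k(\gamma u-5\gamma u)}.
\]
There are at most $2^{2\gamma u}$ strings $P$. By Minkowski's inequality,
$\sum_P|\xi_P|$ has $L_k$ norm at most $2^{-2\gamma u}$. By Markov's
inequality, it exceeds $2^{-\gamma u}$ with probability at most
$2^{-\gamma uk}\le2^{-2t}$. In case (i) we may sum over all $P\ne I$ on the
leading qubits, and the sum then does not depend on $\Pi$.
\end{proof}

\subsection{The circuit}
We take $C_0$ large in terms of $\gamma$, and a constant $C_1$ large in terms
of $C_0$. Put
\[
\kappa:=\log d_2,\qquad f:=\lceil\kappa/\gamma\rceil,\qquad
\ell:=\lceil C_1t^{1/(r+1)}\rceil,\qquad b:=\lfloor\gamma\ell^r\rfloor .
\]
Then $f\le n$ and $\gamma f\ge\log(8t)$. The hypothesis on $t$ gives
$\kappa+\log n=O(\sqrt t)$, while $b\ge\gamma\ell^r/2\ge\gamma C_1\sqrt t/2$.
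Also $t/\ell^r\le\ell/C_1^2$, so $k(u)\le2+4\ell/(\gamma C_1)^2$ for $u\ge b$.
For large $C_1$ it follows that
\begin{equation}
\label{eq:params}
\gamma b\ge\kappa+\log n,\qquad b\ge f,\qquad
m(u):=\lceil24k(u)/\gamma\rceil\le\gamma\ell/2\le b\quad\text{for }u\ge b .
\end{equation}

If $L<\ell$, the whole grid is a single {\em cell}. Otherwise, cut each axis
into intervals with lengths in $[\ell,2\ell)$, and call the resulting boxes
cells. Order the cells so that consecutive ones share a face. Each cell
keeps a set of {\em active} qubits, initially all of its qubits, and $u$
denotes their current number.

To {\em scramble} is to apply a fresh, independent scrambler to the active
qubits. In every cell but the last we will have $u\ge b$, and we use
quadratic phases on patches with sizes in $[m(u),2m(u))$. In the last cell we
will have $u\ge f$, and we use small bias phases on patches with sizes in
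$[f,2f)$. The inequalities above show that such patches exist and that their
phases are $k(u)$-dephasing.

All cells carry out steps 1 to 3 in parallel.
\begin{enumerate}
\item Every cell but the first scrambles and sets aside $b$ leading qubits as
its {\em entry register}. These cease to be active.
\item Let $u_*:=f$ in the last cell and $u_*:=b$ in the others. While
$u>u_*$, scramble and {\em retire} $\min\{\lfloor\gamma u\rfloor,u-u_*\}$
leading qubits. These also cease to be active. In every cell but the last,
the remaining $b$ qubits form the {\em exit register}.
\item The last cell scrambles its remaining $f$ qubits, and designates
$\kappa$ leading qubits as the outputs. It applies fresh small bias phases
with $m=f$ and $k=2t$ to all $f$ qubits, and then Hadamard gates to the
$f-\kappa$ qubits that are not outputs.
\item Pair the qubits of each exit register with those of the next cell's
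entry register. On each pair, rotate the Bell basis to the computational
basis.
\end{enumerate}

\subsection{Distortion}
Fix a unit vector $v$ and a block name $j$. Steps 2 and 3 of a cell do not
act on its entry register. We may therefore analyse the circuit one cell at
a time. Within a cell we take step 1 first, then the Bell rotation with the
preceding exit register, and then steps 2 and 3.

In this order, a qubit is never used after it is retired or takes part in a
Bell rotation. So we may project it at that moment onto its value in $j$, and
multiply the vector by $\sqrt2$. We do the same for the last $f-\kappa$
qubits after their Hadamard gates. The final vector is $A_jv$.

The vector entering a scrambler depends only on earlier random choices. Apply
Lemma~\ref{lem:scrambler}(ii) to step 1 with its Bell rotation, and
Lemma~\ref{lem:scrambler}(i) to each round of step 2. Each of them multiplies
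the squared length by $1\pm2^{-\gamma u}$, except with probability $2^{-2t}$.
There are at most $n$ scramblers in all. Outside the last cell $u\ge b$, and
inside it the values of $u$ are distinct. By \eqref{eq:params}, the relative
errors sum to at most
\[
n2^{-\gamma b}+\sum_{u\ge f}2^{-\gamma u}
\le\frac1{d_2}+\frac2{\gamma d_2}\le\frac{\epsilon}{10}.
\]
So the squared length at the start of step 3 lies in $1\pm\epsilon/5$.

Let $\phi=(\phi_{x,y})$ be the normalised vector after the scrambler of
step 3. Here $y\in\{0,1\}^\kappa$ indexes the outputs and
$x\in\{0,1\}^{f-\kappa}$ indexes the rest. By
Lemma~\ref{lem:scrambler}(i), except with probability $2^{-2t}$,
\[
p_y:=\sum_x|\phi_{x,y}|^2\le2/d_2\qquad\text{for all }y.
\]
Fix such a $\phi$, and let $j'$ be the part of $j$ on the $x$ register. The
rest of step 3 multiplies the squared length by $1+\Delta$, where
\[
\Delta:=\sum_y\big(|z_y|^2-p_y\big),\qquad
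z_y:=\sum_x(-1)^{j'\cdot x}\,\omega_{x,y}\,\phi_{x,y}.
\]

Suppose first that the $\omega_{x,y}$ are independent uniform $64$th roots of
unity. Then the $z_y$ are independent and $\E[|z_y|^2]=p_y$. Hoeffding's
inequality for the real and imaginary parts gives
$\Pr[|z_y|^2>\eta p_y]\le4e^{-\eta/4}$. Bernstein's inequality for
subexponential variables~\cite[Theorem~2.8.1]{Vershynin} now gives
$\Pr[|\Delta|>\eta]\le2\exp(-\Omega(d_2\min\{\eta^2,\eta\}))$. Integrating,
with $k:=2t$ and $C_0$ large,
\[
\big(\E[\Delta^k]\big)^{1/k}=O\big(\sqrt{k/d_2}+k/d_2\big)\le\epsilon/4 .
\]

We return to the small bias phases. The quantity $\Delta$ is a linear
combination of the monomials $\omega_{x,y}\overline{\omega_{x',y}}$ with
$x\ne x'$. The moduli of its coefficients sum to at most
$\sum_y(\sum_x|\phi_{x,y}|)^2\le2^f$. Each monomial of $\Delta^k$ involves at
most $2k$ points. By \eqref{eq:bias}, its expectations under the two
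distributions differ by at most $4^{-fk}$. Since $2^{-f}\le\epsilon/4$,
\[
\E[\Delta^k]\le(\epsilon/4)^k+2^{fk}4^{-fk}\le2(\epsilon/4)^k,
\qquad\text{and so}\qquad
\Pr[|\Delta|>\epsilon/2]\le2\cdot2^{-2t}.
\]
Altogether,
$\elltwo{A_jv}^2\in(1\pm\epsilon/5)(1\pm\epsilon/2)\subseteq1\pm\epsilon$,
except with probability $(n+2)2^{-2t}\le2^{-t}$.

\subsection{Size and depth}
Let $w$ be the number of qubits in a cell. Then
$\min\{n,\ell^r\}\le w\le(2\ell)^r$ and $\log w=O(\kappa)$. Every round of
step 2 but the last retires at least $\gamma u/2$ qubits. So the last cell
uses $O(\kappa)$ scramblers. Every other cell uses $O(1)$ of them, because
$w/b=O(1)$. By Fact~\ref{fact:routing} and the remark after it, each use of
$V^\dagger$ has size $O(w\ell)$ and depth $O(\ell\kappa^2)$.

To apply quadratic phases, route the patches to segments of the snake, use
Lemma~\ref{lem:quad}, and route them back. As $m(u)\le\ell$, this takes depth
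$O(\ell)$ and size $O(w\ell)$. The union of two consecutive cells is a box, so
step 4 can be done in two rounds with total depth $O(\ell)$. Thus everything
except steps 1 to 3 of the last cell has size $O(n\ell)$ and depth
$O(\ell\kappa^2)$.

In the last cell, many elementary phases act on few qubits. We parallelise
them by borrowing retired qubits. When $u$ qubits are active, at least
$w/2-u$ are retired, because the entry register has at most $w/2$ qubits. Put
\[
J:=\max\{1,\lfloor w/(2u)\rfloor\}\ge w/(4u),
\]
and form $J-1$ further registers of $u$ retired qubits each. Let $x$ be the
value of the active register and $y$ that of the borrowed qubits. A binary
tree of CNOT layers leaves $x\oplus\sigma_p(y)$ in the $p$th of the $J$
registers, where $\sigma_p$ is linear. To each of the $J$ copies of a patch of
size $m$, apply $\lceil5m^2k/J\rceil$ independent elementary phases. Then undo
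the tree.

The resulting operator is diagonal, so it commutes with projecting the
retired qubits onto their values in $j$. For a fixed $j$ the shifts
$\sigma_p(y)$ are constants, and translation does not change the distribution
of an elementary phase. Each patch therefore receives a product of at least
$5m^2k$ independent elementary phases, independently of all other random
choices. So the analysis of $A_jv$ above still applies.

The tree and the routing take depth $O(\ell\kappa)$, and each elementary phase
takes depth $O(\kappa^3)$. In a scrambler $k=O(1+t/u)$, so each copy of a patch
receives $O(\kappa^2(1+t/w))$ elementary phases. For the final phases of
step 3 we have $u=f$ and $k=2t$, so each copy receives
$O(\kappa^3(1+t/w))$. Summing over the $O(\kappa)$ scramblers and the final
phases, the last cell has depth $O(\kappa^6(\ell+t/w))$. Its size is at most
$w$ times its depth, which is $O(\kappa^6t)$ because
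$w\ell=O(\ell^{r+1})=O(t)$.

Since $\ell=O(t^{1/(r+1)})$ and $t/w\le t/n+t^{1/(r+1)}$, the stated bounds on
size and depth follow. \qed

\begin{thebibliography}{99}
\small
\bibitem{AKK} T.~Ahle, M.~Kapralov, J.~Knudsen, R.~Pagh, A.~Velingker,
D.~Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial
kernels. {\em SODA}, 2020.
\bibitem{AC} N.~Ailon and B.~Chazelle. The fast Johnson-Lindenstrauss
transform and approximate nearest neighbors. {\em SIAM J. Comput.} 39, 2009.
\bibitem{ACG} N.~Alon, F.~Chung and R.~Graham. Routing permutations on graphs
via matchings. {\em SIAM J. Discrete Math.} 7, 1994.
\bibitem{Barenco} A.~Barenco et al. Elementary gates for quantum computation.
{\em Phys. Rev. A} 52, 1995.
\bibitem{BHH} F.~Brand\~ao, A.~Harrow and M.~Horodecki. Local random quantum
circuits are approximate polynomial-designs. {\em Commun. Math. Phys.} 346,
2016.
\bibitem{BF} W.~Brown and O.~Fawzi. Decoupling with random quantum circuits.
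{\em Commun. Math. Phys.} 340, 2015.
\bibitem{CHHLMT} C.-F.~Chen, J.~Haah, J.~Haferkamp, Y.~Liu, T.~Metger and
X.~Tan. Incompressibility and spectral gaps of random circuits.
arXiv:2406.07478.
\bibitem{CHR} J.~Cotler, N.~Hunter-Jones and D.~Ranard. Fluctuations of
subsystem entropies at late times. arXiv:2010.11922.
\bibitem{Delsarte} P.~Delsarte. Four fundamental parameters of a code and
their combinatorial significance. {\em Information and Control} 23, 1973.
\bibitem{DCM} Z.~Du, S.~Cheng and X.~Ma. Low-depth random unitaries without
ancillae. arXiv:2609.06528.
\bibitem{GNW} D.~Gross, S.~Nezami and M.~Walter. Schur-Weyl duality for the
Clifford group with applications. {\em Commun. Math. Phys.} 385, 2021.
\bibitem{HMS} A.~Harrow, A.~Montanaro and A.~Short. Limitations on quantum
dimensionality reduction. arXiv:1012.2262.
\bibitem{JL} W.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings
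into a Hilbert space. {\em Contemp. Math.} 26, 1984.
\bibitem{KMN} D.~Kane, R.~Meka and J.~Nelson. Almost optimal explicit
Johnson-Lindenstrauss families. {\em RANDOM}, 2011.
\bibitem{KSOK} K.~Kumaran, M.~Sajjan, S.~Oh and S.~Kais. Random projection
using random quantum circuits. arXiv:2308.13919.
\bibitem{LN} K.~G.~Larsen and J.~Nelson. The Johnson-Lindenstrauss lemma is
optimal for linear dimensionality reduction. {\em ICALP}, 2016.
\bibitem{LHLLL} Z.~Li, Z.~Han, H.~Li, Y.~Li and Z.-W.~Liu. High-order unitary
designs with optimal gate count and depth. arXiv:2612.39543.
\bibitem{Liu} G.~Liu. Unitary designs with optimal non-Clifford resources and
depth. arXiv:2612.37065.
\bibitem{Low} R.~Low. Large deviation bounds for $k$-designs. arXiv:0903.5236.
\bibitem{MN} C.~Moore and M.~Nilsson. Parallel quantum computation and quantum
codes. {\em SIAM J. Comput.} 31, 2001.
\bibitem{NHKW} Y.~Nakata, C.~Hirche, M.~Koashi and A.~Winter. Efficient
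unitary designs with nearly time-independent Hamiltonian dynamics.
arXiv:1609.07021.
\bibitem{NN} J.~Naor and M.~Naor. Small-bias probability spaces: efficient
constructions and applications. {\em SIAM J. Comput.} 22, 1993.
\bibitem{SHH} T.~Schuster, J.~Haferkamp and H.-Y.~Huang. Random unitaries in
extremely low depth. {\em Science} 389, 2025.
\bibitem{Sen} P.~Sen. A quantum Johnson-Lindenstrauss lemma via unitary
$t$-designs. arXiv:1807.08779.
\bibitem{Spielman} D.~Spielman. Linear-time encodable and decodable
error-correcting codes. {\em IEEE Trans. Inf. Theory} 42, 1996.
\bibitem{TD} B.~Terhal and D.~DiVincenzo. Adaptive quantum computation,
constant depth quantum circuits and Arthur-Merlin games. {\em Quantum Inf.
Comput.} 4, 2004.
\bibitem{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique
solutions. {\em Theoret. Comput. Sci.} 47, 1986.
\bibitem{Vershynin} R.~Vershynin. {\em High-Dimensional Probability}.
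Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
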